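# The sharp penalty error for Cahn-Hilliard variational inequalities with implicit time discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a penalty can replace the constraint in the implicitly time-discretized Cahn-Hilliard variational inequality. The domain is a box or a smooth domain of dimension at most three, the interface width is fixed, and the time step lies in the range where each step is convex. For the Moreau-Yosida regularization with parameter $c$, we show that the $H^1$ error at any given step, divided by $c^{3/4}$, converges to an explicit constant. This constant is positive unless the multiplier vanishes. No regularity of the free boundary is assumed. We also prove that no convex pointwise penalty of the order parameter with curvature at most $1/c$ achieves a smaller constant. For compatible initial data, the order $3/4$ holds in the space-time energy norm uniformly in the time step and, for lumped finite elements on uniform meshes, in the mesh size. The classical order is $1/2$.

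## 1. Introduction

The Cahn-Hilliard equation describes how a quenched binary mixture separates into two phases. With the double obstacle potential [2], the concentration difference $u$ is confined to $[-1,1]$, and the equation becomes a variational inequality with a multiplier $\lambda$. Hintermüller, Hinze and Tber [9] replace this multiplier by the Moreau-Yosida term

$$\lambda_c=\tfrac1c\max(0,u_c-1)+\tfrac1c\min(0,u_c+1)\tag{1}$$

and apply a semi-smooth Newton method. Bosch, Stoll and Benner [3] extend the approach to the fully implicit scheme with step size $\tau<4\gamma\varepsilon^3$ and develop preconditioners for it. Both papers prove $H^1$ convergence as $c\to0$, without a rate; see [3, Proposition 4].

The rate matters because the factor $1/c$ enters every Newton matrix. The usual monotonicity argument [4] gives the order $1/2$, and we know of no better energy-norm estimate for this problem. Here we determine how far the convergence result can be improved, both for (1) and for other penalties.

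First, for every initial state in $H^1$ with values in $[-1,1]$ and mean in $(-1,1)$, every fixed $\tau<4\gamma\varepsilon^3$ and every step $n\ge1$, we prove

$$\lim_{c\to0}\frac{\|\nabla(u_c^n-u^n)\|^2}{c^{3/2}}=\frac{\kappa}{\sqrt{\gamma\varepsilon}}\int_{\Sigma^n}[\lambda^n]^2\,d\mathcal H^{d-1},\qquad \kappa:=\frac56-\frac2e .\tag{2}$$

Here $\Sigma^n$ is the jump set of the multiplier and $[\lambda^n]$ is its jump (Theorem 13). The integral is finite, and it is positive whenever $\lambda^n\neq0$ (Proposition 2).

Second, suppose that (1) is replaced by any nondecreasing function of $u_c$ with Lipschitz constant at most $1/c$. Then the right-hand side of (2) is a lower bound for the lower limit (Theorem 11). Thus smoothing or reshaping the penalty can improve neither the exponent nor the constant.

Third, for compatible initial data, the order $3/4$ holds on bounded time intervals with a constant independent of $\tau\le\tau_0<4\gamma\varepsilon^3$ (Theorem 6). On uniform meshes the constant is also independent of the mesh size (Theorem 7). This does not follow by adding up one-step errors, and the fourth order flow has no comparison principle. Our proof uses half a derivative of the multiplier in space and half a derivative in time.

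Sections 2 and 3 introduce the model and study the multiplier. The uniform upper bound is proved in Section 4 and transferred to finite elements in Section 5. Section 6 contains the lower bound, and Section 7 shows that it is attained. An example follows in Section 8. We compare with related estimates in Section 9 and conclude in Section 10.

## 2. Cahn-Hilliard model

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a rectangular box or a bounded connected domain with smooth boundary. In both cases the Neumann problem is $H^2$-regular and $H^2(\Omega)$ embeds compactly in $C(\bar\Omega)$. Fix $\gamma,\varepsilon>0$ and put $a:=\gamma\varepsilon$. The model is

$$\partial_tu=\Delta w,\qquad w=-a\Delta u-\frac u\varepsilon+\lambda,\qquad |u|\le1,\qquad \lambda u=|\lambda|,\tag{3}$$

with homogeneous Neumann conditions for $u$ and $w$. Throughout, the initial state $u^0$ belongs to $\mathcal K:=\{v\in H^1(\Omega):|v|\le1\}$ and has mean $m\in(-1,1)$.

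We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $s_\pm:=\max(\pm s,0)$. For functions of mean zero, let $(y,z)_{-1}:=(y,(-\Delta)^{-1}z)$, with the Neumann Laplacian. Set

$$Q(y,z):=a(\nabla y,\nabla z)-\varepsilon^{-1}(y,z).$$

Fix $\tau_0<4\gamma\varepsilon^3$. Choose $\theta\in(0,a)$ so small that $\omega:=1/(4(a-\theta)\varepsilon^2)$ satisfies $\omega\tau_0<1$. The inequality $\|z\|^2\le\|\nabla z\|\|z\|_{-1}$ gives

$$Q(z,z)\ge\theta\|\nabla z\|^2-\omega\|z\|_{-1}^2\qquad\text{if }(z,1)=0.\tag{4}$$

All constants below may depend on $\Omega,\gamma,\varepsilon,\tau_0$ and $m$.

## 3. Time-discrete Cahn-Hilliard system

For $0<\tau\le\tau_0$ and $n\ge1$, the implicit scheme reads

$$(u^n-u^{n-1},v)+\tau(\nabla w^n,\nabla v)=0\qquad\forall v\in H^1(\Omega),\tag{5}$$

$$Q(u^n,v)+(\lambda^n,v)=(w^n,v)\qquad\forall v\in H^1(\Omega),\tag{6}$$

$$|u^n|\le1,\qquad\lambda^nu^n=|\lambda^n|.\tag{7}$$

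In [3], conditions (6)–(7) are written as a variational inequality. Lemma 1, applied with $f^n:=w^n+u^n/\varepsilon$, shows that the two forms agree. Each step is uniquely solvable [3, Theorem 2]; the normalization $m=0$ made there is inessential. By (5), mass is conserved, and for $z$ of mean zero

$$\tau(w^n,z)=-(u^n-u^{n-1},z)_{-1},\qquad \tau\|\nabla w^n\|=\|u^n-u^{n-1}\|_{-1}.\tag{8}$$

The first lemma is a Neumann version of an estimate of Brezis and Kinderlehrer [5].

**Lemma 1.** *Let $f\in H^1(\Omega)$ and $u\in\mathcal K$ satisfy $a(\nabla u,\nabla(v-u))\ge(f,v-u)$ for all $v\in\mathcal K$. Then $u\in H^2(\Omega)$, its normal derivative vanishes, and $\lambda:=f+a\Delta u$ satisfies*

$$\lambda u=|\lambda|,\qquad\lambda=f\,1_{\{|u|=1\}},\qquad\|\lambda\|_{BV}\le C(1+\|f\|_{H^1}).$$

*Proof.* Taking $v=0$ bounds $\|u\|_{H^1}$ by $C(1+\|f\|)$. Let $g_k\to f+u$ in $H^1$ be finite sums of Neumann eigenfunctions. Let $\beta$ be smooth, Lipschitz and nondecreasing, with zero set $[-1,1]$. Solve the Neumann problem

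$$-a\Delta u_k+u_k+k\beta(u_k)=g_k.$$

Its solution is smooth up to the boundary; for a box this follows by reflection. Testing with $k\beta(u_k)$ gives $\|k\beta(u_k)\|\le\|g_k\|$, and so $\|u_k\|_{H^2}\le C\|g_k\|$. Every weak limit solves the obstacle problem for $-a\Delta+I$ with datum $f+u$, whose unique solution is $u$. Hence $u_k\rightharpoonup u$ in $H^2$ and $k\beta(u_k)\rightharpoonup\lambda$ in $L^2$. The two identities follow from the variational inequality and from $\Delta u=0$ a.e. on $\{|u|=1\}$.

For $\eta>0$ put $\rho:=(\eta^2+|\nabla u_k|^2)^{1/2}$. By convexity, $\Delta\rho\ge\nabla u_k\cdot\nabla\Delta u_k/\rho$. By the Neumann condition, the normal derivative of $\rho$ is bounded by $C|\nabla u_k|$. We differentiate the equation, multiply by $\nabla u_k/\rho$ and integrate:

$$\int_\Omega k\beta'(u_k)\frac{|\nabla u_k|^2}{\rho}\le\|\nabla g_k\|_{L^1}+C\int_{\partial\Omega}|\nabla u_k|\le C\|g_k\|_{H^1}.$$

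Letting $\eta\to0$ and then $k\to\infty$ gives the $BV$ bound. ∎

We recall some facts from [1, Chapter 3]. A point $x\in\Omega$ is a *jump point* of $\lambda\in BV(\Omega)$ if $\lambda(x+\delta\,\cdot)$ converges in $L^1_{\rm loc}$, as $\delta\to0$, to a function taking two different constant values on complementary half-spaces. The set $\Sigma$ of these points is covered by countably many $C^1$ graphs, up to an $\mathcal H^{d-1}$-null set. On $\Sigma$ we have $|D\lambda|=|[\lambda]|\,\mathcal H^{d-1}$. At $|D\lambda|$-almost every other point, $\lambda(x+\delta\,\cdot)$ converges in $L^1_{\rm loc}$ to a constant.

For $n\ge1$, equation (5) and Lemma 1 give $f^n\in H^2\subset C(\bar\Omega)$ and $\lambda^n\in BV\cap L^\infty$. At a jump point $x$ of $\lambda^n$, the two values must be $0$ and $f^n(x)\ne0$. The integral in (2) is therefore

$$\mathcal J^n:=\int_{\Sigma^n}(f^n)^2\,d\mathcal H^{d-1}\le\|f^n\|_\infty|D\lambda^n|(\Omega)<\infty.\tag{9}$$

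In a general obstacle problem, a nonzero multiplier can be continuous. The conservation law (5) rules this out.

**Proposition 2.** *For $n\ge1$, we have $\mathcal J^n>0$ if and only if $\lambda^n\ne0$.*

*Proof.* We drop the index $n$. Clearly $\lambda=0$ implies $\mathcal J=0$. Suppose that $\mathcal J=0$ and, say, $\lambda>0$ on a set of positive measure.

On the open set $\{f>0\}$, the characteristic function $\lambda/f$ is locally of bounded variation. Its jump set is $\mathcal H^{d-1}$-null, so it has zero perimeter and is locally constant. Hence $\lambda=f$ and $u=1$ on some component $O$ of $\{f>0\}$.

The function $f1_O$ belongs to $H^1(\Omega)$, being the limit of $(f-s)_+1_O$ as $s\downarrow0$. We insert it in (5). Since $\nabla w=\nabla f$ on $O$,

$$\tau\int_O|\nabla f|^2=\int_O(u^{n-1}-1)f\le0.$$

Thus $f1_O$ is a positive constant on $\Omega$. Then $O=\Omega$ and $u\equiv1$, which contradicts $m<1$. ∎

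We also need to approximate $\lambda$ by smooth functions. The fact that quadratic difference quotients of a bounded $BV$ function detect only its jumps is known [13]. We prove the version used here.

**Lemma 3.** *Let $\lambda\in BV(\Omega)\cap L^\infty(\Omega)$ have jump set $\Sigma$. There are smooth functions $\lambda_\delta$ such that, for compact $\Gamma\subset\Omega$, the quantity*

$$I_\delta(\Gamma):=\frac1\delta\int_{\{x\in\Omega:\ \operatorname{dist}(x,\Gamma)>3\delta\}}\big(|\lambda-\lambda_\delta|^2+\delta^2|\nabla\lambda_\delta|^2\big)$$

*satisfies, with $C=C(\Omega)$,*

$$I_\delta(\emptyset)\le C\|\lambda\|_\infty\|\lambda\|_{BV},\qquad\limsup_{\delta\to0}I_\delta(\Gamma)\le C\|\lambda\|_\infty|D\lambda|(\Sigma\setminus\Gamma).$$

*Proof.* Extend $\lambda$ to $\mathbb R^d$ with comparable $BV$ norm and $|D\lambda|(\partial\Omega)=0$ [1, Proposition 3.21]. By truncation we keep its supremum norm. Let $\lambda_\delta$ be its mollification at radius $\delta$.

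Write $o_p(x,\varrho)$ for the distance from $\lambda$ to the constants in $L^p(B_\varrho(x))$, with normalized measure. The average over $B_\delta(x)$ of the integrand in $I_\delta$ is at most $Co_2(x,2\delta)^2$. Since $d\le3$, Hölder's inequality with exponents $3/2$ and $3$ and the Sobolev-Poincaré inequality give

$$o_2(x,2\delta)^2\le C\delta^{1-d}|D\lambda|(B_{2\delta}(x))\,o_3(x,2\delta)\le C\delta^{1-d}\int_{B_{2\delta}(x)}o_3(y,4\delta)\,d|D\lambda|(y).$$

Integrate over all $x$ within distance $\delta$ of the domain of integration in $I_\delta$. Fubini's theorem yields

$$I_\delta(\Gamma)\le C\int_{\{y\notin\Gamma:\ \operatorname{dist}(y,\Omega)<3\delta\}}o_3(y,4\delta)\,d|D\lambda|(y).$$

The integrand is at most $\|\lambda\|_\infty$ and tends to zero $|D\lambda|$-a.e. outside the jump set. Both claims follow, the second by dominated convergence. ∎

## 4. Moreau-Yosida regularized problem

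The regularized scheme consists of (5)–(6) for $(u_c^n,w_c^n,\lambda_c^n)$, with (1) in place of (7) and with $u_c^0=u^0$. It is uniquely solvable [3, Theorem 3]. We denote the errors by

$$r:=u_c-u,\qquad q:=w_c-w,\qquad\ell:=\lambda_c-\lambda,$$

and omit the time index when only one level is involved. The pair $(r,q)$ satisfies (5) and (8), and

$$Q(r,v)+(\ell,v)=(q,v)\qquad\forall v\in H^1(\Omega).\tag{10}$$

Put $\varphi:=1-u^2$, so that $\lambda\varphi=0$. Let $\Pi$ be the projection onto $[-1,1]$. Then $r-c\lambda=\Pi u_c-u+c\ell$ and $\ell(\Pi u_c-u)\ge|\lambda_c|(1-|u|)$. Hence, pointwise,

$$\ell\,(r-c\lambda)\ge c\,\ell^2+\tfrac12|\ell|\varphi.\tag{11}$$

The following form of Gronwall's lemma covers the whole range $\tau\le\tau_0$.

**Lemma 4.** *Let $N\tau\le T$, and let $x_0,\dots,x_N$ in a Hilbert space satisfy*

$$(x_n-x_{n-1},x_n)+\tau A_n\le\omega\tau|x_n|^2+\tau R_n,\qquad A_n\ge0.$$

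*Suppose that $B\ge0$ and $\tau\sum_{n=1}^jR_n\le B$ for all $j\le N$. Then*

$$\max_{n\le N}|x_n|^2+\tau\sum_{n=1}^NA_n\le C(T)\,(|x_0|^2+B).$$

*Proof.* Put $\rho:=1-\omega\tau$. By Young's inequality,

$$\rho^{2n}|x_n|^2-\rho^{2n-2}|x_{n-1}|^2+2\rho^{2n-1}\tau A_n\le2\rho^{2n-1}\tau R_n.$$

The weights decrease, so Abel summation bounds all partial sums of the right-hand side by $2B$. Finally, $\rho^{2N}\ge\exp(-2\omega T/(1-\omega\tau_0))$. ∎

Next we show that $\nabla w$ has half a derivative in time. This is a discrete counterpart of Savaré's regularity theory for evolution inequalities [14].

**Lemma 5.** *Let $(u^n,w^n)$ solve the exact or the regularized scheme. Suppose that (6), with (7) or (1) respectively, also holds for $n=0$, and that $\|\nabla w^0\|\le M$. If $N\tau\le T$ and $k\tau\le T$, then*

$$\max_{n\le N}\|\nabla w^n\|^2+\frac1\tau\sum_{n=1}^N\|\nabla(u^n-u^{n-1})\|^2\le C,\tag{12}$$

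$$\tau\sum_{n=1}^N\|\nabla(w^{n+k}-w^n)\|^2\le Ck\tau,\tag{13}$$

*where $C=C(M,T)$ is independent of $\tau$ and $c$. In the regularized case the initial state need not lie in $\mathcal K$.*

*Proof.* Subtract (6) at two consecutive levels and test with $u^n-u^{n-1}$. Monotonicity, (4) and (8) give

$$(\nabla w^n-\nabla w^{n-1},\nabla w^n)+\frac\theta\tau\|\nabla(u^n-u^{n-1})\|^2\le\omega\tau\|\nabla w^n\|^2.$$

Lemma 4 proves (12), which we now use up to time $3T$.

Let $E(v)$ be $\frac12Q(v,v)$ plus the indicator function of $\mathcal K$ or the penalty $\frac1{2c}\|v-\Pi v\|^2$, respectively. For $v$ of the same mass as $u^j$,

$$E(v)\ge E(u^j)+(w^j,v-u^j)-\tfrac\omega2\|v-u^j\|_{-1}^2.$$

Apply this with $j=n$, $v=u^{n+k}$, and with $v=u^{j-1}$ for $j=n+1,\dots,n+k$. When we add these inequalities, the energies cancel, and

$$\sum_{j=n+1}^{n+k}(\nabla w^j-\nabla w^n,\nabla w^j)\le Ck^2\tau.$$

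Equivalently,

$$Y_{n,k}:=\sum_{j=n+1}^{n+k}\|\nabla(w^j-w^n)\|^2\le\sum_{j=n+1}^{n+k}\big(\|\nabla w^n\|^2-\|\nabla w^j\|^2\big)+Ck^2\tau.$$

On summing over $N$ consecutive values of $n$, the differences on the right telescope. Thus $\sum_nY_{n,k}\le Ck^2$, and likewise $\sum_nY_{n,2k}\le Ck^2$. Finally, compare both $w^n$ and $w^{n+k}$ with $w^j$, and average over $n+k<j\le n+2k$. This gives

$$\|\nabla(w^{n+k}-w^n)\|^2\le\tfrac2k(Y_{n+k,k}+Y_{n,2k}),$$

and (13) follows. ∎

We call $u^0$ *compatible with bound $M$* if (6)–(7) hold for $n=0$ with some $\lambda^0\in L^2$ and some $w^0$, and

$$\|u^0\|_{H^1}+\|w^0\|_{H^1}+\|w^0\|_\infty\le M.$$

**Remark 1.** Stationary solutions are compatible. So are $C^3(\bar\Omega)$ functions in $\mathcal K$ with vanishing normal derivative. Another example is the usual sine profile around a smooth closed surface in $\Omega$, for small $\varepsilon$. If $s$ is the signed distance to the surface, one takes $w^0=-\sqrt\gamma\,\Delta s\,\cos(s/(\sqrt\gamma\varepsilon))$ in the interface and $w^0=0$ outside.

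**Theorem 6.** *Let $u^0$ be compatible with bound $M$, and let $T>0$. There are $C,c_0>0$, depending on $M$ and $T$, such that for all $c\le c_0$, $\tau\le\tau_0$ and $N\tau\le T$,*

$$\max_{n\le N}\|u_c^n-u^n\|_{-1}^2+\tau\sum_{n=1}^N\Big(\|\nabla(u_c^n-u^n)\|^2+c\,\|\lambda_c^n-\lambda^n\|^2\Big)\le Cc^{3/2}.\tag{14}$$

*Proof.* We may assume $c\le1$ and $T\ge1+\tau_0$.

*Step 1: bounds for the exact solution up to time $2T$.* By (12), $\|u^n\|_{H^1}\le C$ and $\|u^n-u^j\|_{H^1}^2\le C|n-j|\tau$. Moreover $(\varphi^n,1)\ge1/C$. Otherwise Rellich's theorem would produce an $H^1$ function of mean $m$ with values in $\{-1,1\}$, which is impossible. Hence

$$\|v\|_{H^1}\le C\big(\|\nabla v\|+|(v,\varphi^n)|\big)\qquad\forall v\in H^1(\Omega).\tag{15}$$

Since $(w^n,\varphi^n)=Q(u^n,\varphi^n)$, we obtain $\|w^n\|_{H^1}\le C$. For $n\ge1$, elliptic regularity in (5) gives $\|w^n\|_\infty\le C(1+\|u^n-u^{n-1}\|/\tau)$. Lemma 1 and (12) now imply

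$$\|\lambda^n\|+\|\lambda^n\|_{BV}\le C,\qquad\|\lambda^0\|_\infty+\tau\sum_{n=1}^N\|\lambda^n\|_\infty\le C.\tag{16}$$

Next, (6) gives

$$(w^n-w^j,\varphi^n)=Q(u^n-u^j,\varphi^n)+(\lambda^j,\varphi^j-\varphi^n).$$

Using (15) and then (6) again, we deduce

$$\|\lambda^n-\lambda^j\|_{(H^1)^*}\le C\big(\|\nabla(w^n-w^j)\|+\|u^n-u^j\|_{H^1}\big).$$

*Step 2: a corrected test function.* Let $\hat\lambda^n:=(I-c\Delta)^{-1}\lambda^n$. This function minimizes $\|\lambda^n-v\|^2+c\|\nabla v\|^2$. Lemma 3 with $\delta=\sqrt c$ therefore gives

$$\|\lambda^n-\hat\lambda^n\|^2+c\|\nabla\hat\lambda^n\|^2\le C\sqrt c\,\|\lambda^n\|_\infty.\tag{17}$$

Define

$$\zeta^n:=\hat\lambda^n-\alpha^n\varphi^n,\qquad\alpha^n:=(\lambda^n,1)/(\varphi^n,1).$$

Then $\zeta^n$ has mean zero and $|\alpha^n|\le C$. The resolvent is a contraction in $(H^1)^*$, so Step 1 and (13) yield

$$\|\zeta^n\|_{-1}\le C,\qquad\tau\sum_{n=1}^N\|\zeta^{n+k}-\zeta^n\|_{-1}^2\le Ck\tau\quad(k\tau\le T).\tag{18}$$

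Testing (10) with $r-c\zeta$ gives

$$(q,r-c\zeta)=Q(r,r)-cQ(r,\zeta)+(\ell,r-c\lambda)+c(\ell,\lambda-\hat\lambda)+c\alpha(\ell,\varphi).$$

Choose $c_0$ so that $c_0|\alpha^n|\le\frac12$. Then (11) absorbs the last term. By (4), (17) and Young's inequality,

$$(q,r-c\zeta)\ge\frac\theta2\|\nabla r\|^2+\frac c2\|\ell\|^2-\omega\|r\|_{-1}^2-Cc^{3/2}(1+\|\lambda\|_\infty).\tag{19}$$

This holds at each level $n\ge0$, for any $(u_c,w_c,\lambda_c)$ satisfying (1) and (6) such that $u_c$ has mean $m$.

*Step 3: a modified initial state.* For the moment, start the regularized scheme from the minimizer $u_c^0$ of

$$\tfrac12Q(v,v)+\tfrac1{2c}\|v-\Pi v\|^2-(w^0,v)+\tfrac1{2\tau_0}\|v-u^0\|_{-1}^2$$

among functions of mean $m$. It exists by (4). It satisfies (1) and (6) with a potential $w_c^0$ such that $\tau_0(q^0,z)=-(r^0,z)_{-1}$ for all $z$ of mean zero. Inequality (19) gives

$$(\tau_0^{-1}-\omega)\|r^0\|_{-1}^2\le Cc^{3/2}+Cc\|r^0\|_{-1}.$$

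Hence $\|r^0\|_{-1}+\|\nabla q^0\|\le Cc^{3/4}$. In particular, Lemma 5 applies to this modified trajectory, uniformly in $c$.

*Step 4: averaging in time.* Put $X:=\max_{0\le n\le N}\|r^n\|_{-1}$. We claim that

$$\Big|\tau\sum_{n=1}^j(q^n,\zeta^n)\Big|\le C\big(c^{1/2}+c^{-1/4}X\big)\qquad(j\le N).\tag{20}$$

Let $k:=\lceil\sqrt c/\tau\rceil$, so that $(k-1)\tau\le\sqrt c\le k\tau\le T$. A bar denotes the average over the levels $n,\dots,n+k-1$. By (13) for both trajectories and by (18),

$$\tau\sum_{n=1}^N\big(\|\nabla(q^n-\bar q^n)\|^2+\|\zeta^n-\bar\zeta^n\|_{-1}^2\big)\le C(k-1)\tau\le C\sqrt c.$$

For $n\le N-k+1$, equation (5) gives

$$\|\nabla\bar q^n\|=\frac{\|r^{n+k-1}-r^{n-1}\|_{-1}}{k\tau}\le\frac{2X}{\sqrt c}.$$

At most $k-1$ levels remain, and there we use $\|\nabla q^n\|\le C$. Thus $\tau\sum_{n\le N}\|\nabla q^n\|^2\le C(\sqrt c+X^2/c)$, and

$$\Big|\tau\sum_{n=1}^j(q^n,\zeta^n-\bar\zeta^n)\Big|\le C\big(c^{1/4}+c^{-1/2}X\big)c^{1/4}.$$

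For the averaged part we use (8) and sum by parts. Since $\bar\zeta^{n+1}-\bar\zeta^n=(\zeta^{n+k}-\zeta^n)/k$, estimate (18) gives

$$\Big|\tau\sum_{n=1}^j(q^n,\bar\zeta^n)\Big|\le X\Big(C+\frac1k\sum_{n=1}^N\|\zeta^{n+k}-\zeta^n\|_{-1}\Big)\le CX\big(1+(k\tau)^{-1/2}\big).$$

This proves (20).

*Step 5: conclusion.* Put $A_n:=\frac\theta2\|\nabla r^n\|^2+\frac c2\|\ell^n\|^2$. By (8) and (19), Lemma 4 applies to $x_n=r^n$ in the norm $\|\cdot\|_{-1}$, with

$$R_n=Cc^{3/2}(1+\|\lambda^n\|_\infty)-c(q^n,\zeta^n).$$

Using (16) and (20), we find

$$X^2+\tau\sum_{n=1}^NA_n\le C\big(c^{3/2}+c^{3/4}X\big).$$

This proves (14) for the modified trajectory.

It remains to compare it with the regularized trajectory starting from $u^0$. The differences of two regularized solutions satisfy (8), (10) and $(\ell,r)\ge c\|\ell\|^2$. Lemma 4 with $R_n=0$ bounds their distance, measured as in (14), by $C\|u_c^0-u^0\|_{-1}^2\le Cc^{3/2}$. The triangle inequality completes the proof. ∎

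**Remark 2.** Both flows are generated by operators that become maximal monotone in $\|\cdot\|_{-1}$ after adding $\omega I$. Their implicit Euler approximations therefore converge in this norm, uniformly on $[0,T]$, as $\tau\to0$ [6]. By lower semicontinuity, the bounds on $u_c-u$ in (14) also hold for (3) and its regularization.

## 5. Finite-element approximation

Let $\Omega$ be a box with a uniform mesh of cubes of side $h$. As in [3], we use continuous $Q_1$ elements and replace the $L^2$ products of function values by the lumped product $(\cdot,\cdot)_h$. Conditions (1) and (7) are imposed at the nodes. The form $Q$, the Laplacian $\Delta_h$, the norm $\|\cdot\|_{-1}$ and compatibility are defined accordingly.

**Theorem 7.** *Let the discrete initial state be compatible with bound $M$. There is $h_0=h_0(M,T)>0$ such that Theorem 6 holds for the two finite element schemes, with $C$ and $c_0$ independent of $h\le h_0$.*

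*Proof.* Apart from nodewise inequalities and Hilbert space arguments, Section 4 uses four facts, which we now verify. We use that the lumped norm is uniformly equivalent to the $L^2$ norm, and that on cubes

$$(\nabla y,\nabla z)=\sum_{i<j}k_{ij}(y_i-y_j)(z_i-z_j),\qquad k_{ij}\ge0.$$

(i) *Bounds for the multiplier.* If $u_i=1$, then $(\Delta_hu)_i\le0$, so $0\le\lambda_i\le f_i$. The lower obstacle is symmetric. Hence $|\lambda_i|\le|f_i|$ at every node.

Even reflection turns the nodal equations into translation invariant equations on a periodic grid. Let a prime denote translation by one mesh width in a coordinate direction. Test the difference of the equations with the nodal values $\operatorname{sign}(u_i'-u_i)$, replaced by $\operatorname{sign}(\lambda_i'-\lambda_i)$ where $u_i'=u_i$. The stiffness term is nonnegative, so $\sum_i|\lambda_i'-\lambda_i|\le\sum_i|f_i'-f_i|$. Therefore $\|\nabla\lambda\|_{L^1}\le C\|\nabla f\|_{L^1}$.

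(ii) *Estimate (17).* It suffices to find a competitor $v$ for the discrete minimizer $\hat\lambda$. Take the $L^2$ projection of the function $\lambda_{\sqrt c}$ from Lemma 3 onto the finite element space. This projection fixes $\lambda$, and on uniform meshes it is stable in $L^2$ and in the $H^1$ seminorm.

(iii) *The bound $\|w\|_\infty\le C(\|w\|+\|\Delta_hw\|)$.* The normalized eigenvectors of $-\Delta_h$ are uniformly bounded nodal cosines. The one with frequency index $j$ has eigenvalue at least $|j|^2/C$. The bound follows from $\sum_j(1+|j|^2)^{-2}<\infty$ for $d\le3$.

(iv) *The function $\varphi$.* Let $\varphi$ be the nodal interpolant of $1-u^2$. Then $\|\nabla\varphi\|\le2\|\nabla u\|$ and

$$(\varphi,1)_h\ge\int_\Omega(1-u^2)-Ch^2\|\nabla u\|^2.$$

By the compactness argument in Step 1, this is bounded below by a positive constant for $h\le h_0$. ∎

Thus $c=O(h^{4/3})$ suffices for a penalty error of order $h$ in the energy norm. The classical estimate asks for $c=O(h^2)$.

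## 6. A lower bound for all convex penalties

In this section and the next, $u^0\in\mathcal K$ need not be compatible. We fix $\tau=\tau_0<4\gamma\varepsilon^3$ and $n\ge1$, drop the index $n$, and put $\delta:=\sqrt{ac}$.

### 6.1. Rescaling at jump points

Let $x\in\Sigma$. Choose the unit normal $\nu$ so that $\lambda(x+\delta y)\to f(x)1_{\{y\cdot\nu<0\}}$ in $L^1_{\rm loc}$. By (7) and continuity, $u(x)=\operatorname{sign}f(x)$. Given an approximation $v_c$ of $u$, set

$$U_c(y):=\frac{u(x+\delta y)-u(x)}{cf(x)},\qquad V_c(y):=\frac{v_c(x+\delta y)-u(x)}{cf(x)}.\tag{21}$$

**Lemma 8.** *As $c\to0$, we have $U_c\to U:=-\frac12(y\cdot\nu)_+^2$ in $C^1_{\rm loc}(\mathbb R^d)$.*

*Proof.* We have $U_c\le0=U_c(0)$, and $\Delta U_c=(\lambda-f)(x+\delta y)/f(x)$ is bounded. Harnack's inequality and interior estimates give compactness in $C^1_{\rm loc}$. Every limit has Laplacian $-1_{\{y\cdot\nu>0\}}$. It vanishes on $\{y\cdot\nu<0\}$, because the rescaled contact sets fill this half-space locally in measure. Its difference from $U$ is thus harmonic and vanishes on a half-space, so it is zero. ∎

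We pass from single points to integrals by a blow-up argument in the spirit of [7]. Call $\Gamma\subset\Sigma$ *admissible* if it is a finite disjoint union of compact subsets of $C^1$ graphs. Such sets exhaust $\Sigma$ with respect to $|D\lambda|$. Let $\sigma$ be the volume of the unit ball of $\mathbb R^{d-1}$, with $\sigma=1$ for $d=1$. Define

$$\mu_\varrho(y):=\frac{\mathcal H^{d-1}(\Gamma\cap B_\varrho(y))}{\sigma\varrho^{d-1}},\qquad \mathcal A_\varrho F(x):=\frac1{\sigma\varrho^{d-1}}\int_{B_\varrho(x)}F.$$

For admissible $\Gamma$ and $\varrho\to0$, we have $\sup_y\mu_\varrho(y)\le1+o(1)$, and $\mu_\varrho\to1$ at $\mathcal H^{d-1}$-almost every point of $\Gamma$. The $\varrho$-neighbourhood of $\Gamma$ has volume at most $C_\Gamma\varrho$. Fubini's theorem and a change of variables give

$$\int_\Gamma\mathcal A_\varrho F\,d\mathcal H^{d-1}=\int_\Omega\mu_\varrho F,\tag{22}$$

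$$\mathcal A_{R\delta}\Big(\frac{\sqrt a}{c^{3/2}}|\nabla(v_c-u)|^2\Big)(x)=\frac{f(x)^2}{\sigma R^{d-1}}\int_{B_R}|\nabla(V_c-U_c)|^2.\tag{23}$$

### 6.2. The optimal layer

Let $P_*(s):=e^{s-1}$ for $s\le1$ and $P_*(s):=s$ for $s\ge1$. Then $P_*(s)\ge s_+$ and

$$\int_{\mathbb R}(P_*(s)-s_+)^2\,ds=\frac12-\frac2e+\frac13=\kappa.$$

**Lemma 9.** *Let $\kappa_R$ be the infimum of*

$$\frac1{\sigma R^{d-1}}\int_{B_R}\big(|p-(y_1)_+|^2+R\,\xi^2\big)$$

*over all $p\in H^1(B_R)$ and $\xi\in L^2(B_R)$ such that $\Delta p=Wp+\xi$ for some measurable $W$ with $0\le W\le1$. Then $\liminf_{R\to\infty}\kappa_R\ge\kappa$.*

*Proof.* Take $R\to\infty$ and pairs $(p,\xi)$ whose costs converge to the lower limit, which we may assume finite. Fix a smooth probability density $\chi$ with compact support in the unit ball of $\mathbb R^{d-1}$. Define the tangential average

$$\langle g\rangle(s):=\int g(s,Ry')\chi(y')\,dy',$$

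with $\langle g\rangle=g$ if $d=1$. It is defined on intervals that exhaust $\mathbb R$, and by Jensen's inequality

$$\int\langle g\rangle^2\,ds\le\|\chi\|_\infty R^{1-d}\int_{B_R}g^2.$$

Note that $p_-\le|p-(y_1)_+|$. Along a subsequence, therefore, $\langle p\rangle\rightharpoonup P$ and $\langle p_-\rangle\rightharpoonup Z$ in $L^2_{\rm loc}$. Here $Z\in L^2(\mathbb R)$ and

$$\int_{\mathbb R}(P-s_+)^2\le\sigma\|\chi\|_\infty\liminf_{R\to\infty}\kappa_R.\tag{24}$$

Also $\langle|\xi|\rangle\to0$. The averages of the tangential Laplacians of $p$ and $p_-$ tend to zero too. Indeed, after integration by parts they equal $R^{-2}$ times the integrals of $p-(y_1)_+$ and $p_-$ against $\Delta\chi$.

Kato's inequality gives $\Delta p_-\ge-|\xi|$, so $Z''\ge0$. A convex function in $L^2(\mathbb R)$ vanishes, so $Z=0$. From $-p_-\le Wp\le p+p_-$ we now obtain

$$0\le P''\le P.$$

A convex function that is square integrable on a half-line is nonnegative there, and it tends to zero at infinity together with its derivative. Apply this to $P$ on $(-\infty,0)$ and to $P-s$ on $(0,\infty)$. We find that $P\ge s_+$, that $P'\ge0$, and that $P,P'\to0$ at $-\infty$.

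Since $(P^2-P'^2)'=2P'(P-P'')\ge0$, it follows that $P'\le P$. Hence $P(s)\ge e^{s-1}P(1)\ge e^{s-1}$ for $s\le1$. Altogether $P\ge P_*\ge s_+$, so the left-hand side of (24) is at least $\kappa$. Finally, $\sigma\|\chi\|_\infty$ can be chosen arbitrarily close to $1$. ∎

### 6.3. The lower bound

Let $\mathcal B_c$ be the set of nondecreasing functions $b:\mathbb R\to\mathbb R$ with Lipschitz constant at most $1/c$. These are the derivatives of the convex penalties with curvature at most $1/c$. They need not vanish on $[-1,1]$.

**Proposition 10.** *Let $b_c\in\mathcal B_c$ and $v_c\in H^2(\Omega)$, and suppose that $g_c:=-a\Delta v_c+b_c(v_c)\in H^1(\Omega)$. Then*

$$\liminf_{c\to0}\Big(\frac{\sqrt a}{c^{3/2}}\|\nabla(v_c-u)\|^2+c^{1/4}\|\nabla g_c\|^2\Big)\ge\kappa\,\mathcal J.$$

*Proof.* Let $F_c:=\sqrt a\,c^{-3/2}|\nabla(v_c-u)|^2+c^{1/4}|\nabla g_c|^2$. Fix $R$ and $x\in\Sigma$. By the chain rule, $p:=-\partial_\nu V_c$ satisfies $\Delta p=Wp+\xi$ with

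$$W=c\,b_c'(v_c(x+\delta y))\in[0,1],\qquad\xi=\frac{\delta\,(\partial_\nu g_c)(x+\delta y)}{f(x)}.$$

For small $c$ we have $R\delta\le c^{1/4}$. Together with (23), this gives

$$\mathcal A_{R\delta}F_c(x)\ge\frac{f(x)^2}{\sigma R^{d-1}}\int_{B_R}\big(|p+\partial_\nu U_c|^2+R\,\xi^2\big).$$

By Lemma 8, $-\partial_\nu U_c\to(y\cdot\nu)_+$ uniformly on $B_R$. Hence $\liminf_{c\to0}\mathcal A_{R\delta}F_c(x)\ge\kappa_Rf(x)^2$. For admissible $\Gamma$, Fatou's lemma and (22) yield

$$\liminf_{c\to0}\int_\Omega F_c\ge\kappa_R\int_\Gamma f^2\,d\mathcal H^{d-1}.$$

Let $R\to\infty$, apply Lemma 9, and let $\Gamma$ exhaust $\Sigma$. ∎

**Theorem 11.** *Fix $\tau<4\gamma\varepsilon^3$. For each $c$, choose any $b_c\in\mathcal B_c$. Let $(v_c^j,w_c^j)$ solve (5)–(6) with multiplier $b_c(v_c^j)$ and with $v_c^0=u^0$. Then, for every $n\ge1$,*

$$\liminf_{c\to0}c^{-3/2}\|\nabla(v_c^n-u^n)\|^2\ge\frac{\kappa}{\sqrt{\gamma\varepsilon}}\,\mathcal J^n.$$

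*Proof.* By (4), each step minimizes a strictly convex coercive functional, so the scheme is well defined. Test (6) with $v_c^j-m$ and note that

$$(b_c(v_c^j),v_c^j-m)=(b_c(v_c^j)-b_c(m),v_c^j-m)\ge0.$$

Lemma 4 then bounds $\|v_c^j\|_{H^1}$ for $j\le n$, independently of $c$ and $b_c$. By (8), $\|\nabla w_c^n\|$ is bounded as well. Now apply Proposition 10 with $g_c=w_c^n+v_c^n/\varepsilon$. ∎

## 7. The exact Moreau-Yosida error

We return to the penalty (1) and to the errors $r,q,\ell$. Constants may now depend on $\tau$, $n$ and $u^0$.

**Lemma 12.** *For fixed $\tau<4\gamma\varepsilon^3$ and $n\ge1$, we have $\|r^n\|_\infty+\|q^n\|_\infty\le Cc$ for all small $c$.*

*Proof.* By induction we may assume $\|r^{n-1}\|\le Cc$. Testing (10) with $r$ and using (4), (8) and (11) gives the classical bound

$$\|\nabla r\|^2+c\|\ell\|^2\le Cc.$$

Since $(q,1)=(\ell,1)$, the function $q$ is bounded in $H^1$. Thus $r$ is bounded in $H^2$ and tends to zero uniformly.

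Choose $\chi\in C_c^\infty(\{|u|<1\})$ with $(\chi,1)=1$. For small $c$, the function $\ell$ vanishes on its support, so $(q,\chi)=-(r,a\Delta\chi+\chi/\varepsilon)$. Together with (5), this gives

$$\|q\|_{H^2}\le C(c+\|r\|).\tag{25}$$

Let $\Lambda:=\|\lambda\|_\infty$ and $z:=\operatorname{sign}(r)(|r|-c\Lambda)_+$. By (11), $\ell z\ge0$. Since $|z-r|\le c\Lambda$, testing (10) with $z$ and using (8) and (25) yields

$$a\|\nabla z\|^2\le\Big(q+\frac r\varepsilon,z\Big)\le\frac1\varepsilon\|r\|^2-\frac1\tau\|r\|_{-1}^2+Cc(c+\|r\|).$$

Let $z_0$ be $z$ minus its mean. Then $|z_0-r|\le2c\Lambda$, so we may replace $r$ by $z_0$ on the right after enlarging $C$. By (4),

$$\theta\|\nabla z_0\|^2\le Cc(c+\|z_0\|).$$

Hence $\|r\|\le Cc$, and (25) gives $\|q\|_\infty\le Cc$.

Finally, write (10) as $-a\Delta r+r+\ell=g$, where $\|g\|\le Cc$. The Neumann solution of $-a\Delta y+y=|g|$ satisfies $0\le y\le Cc$. Test the difference of the two equations with $(r-y-c\Lambda)_+$. Since $\ell\ge0$ where this function is positive, it must vanish. The lower bound for $r$ is symmetric. ∎

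**Theorem 13.** *Let $u^0\in\mathcal K$ have mean in $(-1,1)$. For fixed $\tau<4\gamma\varepsilon^3$ and $n\ge1$,*

$$\lim_{c\to0}c^{-3/2}\|\nabla(u_c^n-u^n)\|^2=\frac{\kappa}{\sqrt{\gamma\varepsilon}}\,\mathcal J^n.$$

*Proof.* In view of Theorem 11, only the upper limit has to be estimated.

*Step 1: the layer at a jump point.* Let $x\in\Sigma$, and define $V_c$ by (21) with $v_c=u_c$. By Lemma 12, $V_c-U_c$ is uniformly bounded, and $\Delta V_c=(V_c)_+-1+o(1)$ locally uniformly. Hence subsequences converge in $C^1_{\rm loc}$ to solutions of

$$\Delta V=V_+-1\quad\text{in }\mathbb R^d,\qquad V-U\in L^\infty(\mathbb R^d).$$

Put $s=y\cdot\nu$. One solution is

$$V_*=1-e^{s-1}\quad(s\le1),\qquad V_*=\tfrac12(1-s^2)\quad(s\ge1),$$

and it satisfies $-V_*'=P_*$.

We show that there is no other. By Kato's inequality, the bounded function $|V-V_*|$ is subharmonic. By the maximum principle in slabs, its supremum over $\{y\cdot\nu=s\}$ is convex in $s$. Being bounded, this supremum equals a constant $H$.

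Choose $y_k$ with $y_k\cdot\nu\to-\infty$ and $|V-V_*|(y_k)\to H$. A subsequence of $V(y_k+\cdot)$ converges to a $C^2$ solution of $\Delta\tilde V=\tilde V_+-1$ with

$$|\tilde V-1|\le H=|\tilde V(0)-1|.$$

If $H>0$, the sign of $\Delta\tilde V(0)$ contradicts the extremum at $0$. Therefore $V=V_*$.

Put $F_c:=\sqrt a\,c^{-3/2}|\nabla r|^2$. Every hyperplane section of $B_R$ has area at most $\sigma R^{d-1}$, so (23) gives

$$\lim_{c\to0}\mathcal A_{R\delta}F_c(x)\le\kappa f(x)^2.$$

Since $|r|\le Cc$ and $|\lambda_c|\le|r|/c$, we have $|\Delta r|\le C$. Interior estimates give $|\nabla r|\le C\sqrt c$ on compact subsets of $\Omega$. For admissible $\Gamma$, dominated convergence and (22) now imply

$$\limsup_{c\to0}\int_\Omega\mu_{R\delta}F_c\le\kappa\,\mathcal J.\tag{26}$$

*Step 2: a localized error estimate.* Let $\eta$ be Lipschitz with $0\le\eta\le1$, and let $\lambda_\delta$ be as in Lemma 3. Test (10) with $\eta^2(r-c\lambda_\delta)$. By (11),

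$$\ell(r-c\lambda_\delta)\ge-\tfrac c4|\lambda-\lambda_\delta|^2.$$

The functions $q$, $r$ and $c\lambda_\delta$ are all $O(c)$ in the supremum norm. Young's inequality therefore gives

$$\int_\Omega\eta^2F_c\le\frac C\delta\int_\Omega\eta^2\big(|\lambda-\lambda_\delta|^2+\delta^2|\nabla\lambda_\delta|^2\big)+C\delta\,(1+\|\nabla\eta\|^2).\tag{27}$$

*Step 3: conclusion.* Fix a sequence $c\to0$, an admissible set $\Gamma$, and numbers $L\ge3$ and $R>2L$. By Egorov's theorem, there are compact sets $\Gamma'\subset\Gamma$, with $|D\lambda|(\Gamma\setminus\Gamma')$ arbitrarily small, on which $\mu_{(R-2L)\delta}\to1$ uniformly. Within distance $2L\delta$ of $\Gamma'$, we then have

$$\mu_{R\delta}\ge(1-2L/R)^{d-1}(1-o(1)).$$

We use (26) in this neighbourhood and (27) outside it. Choose $\eta=0$ within distance $L\delta$ of $\Gamma'$ and $\eta=1$ beyond distance $2L\delta$, with $|\nabla\eta|\le1/(L\delta)$. Then $\delta\|\nabla\eta\|^2\le C_\Gamma/L$. Lemma 3 yields

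$$\limsup_{c\to0}\int_\Omega F_c\le\Big(1-\frac{2L}R\Big)^{1-d}\kappa\,\mathcal J+C|D\lambda|(\Sigma\setminus\Gamma')+\frac{C_\Gamma}L.$$

Let $|D\lambda|(\Gamma\setminus\Gamma')\to0$, then $R\to\infty$, then $L\to\infty$. Finally let $\Gamma$ exhaust $\Sigma$. ∎

## 8. One-dimensional example

We evaluate the constant for the stationary solution used in [3, Section 8.3]. Let $\Omega=(0,1)$, $\gamma=1$ and $\pi\varepsilon<\frac12$. The solution is

$$u(x)=\frac1\pi\Big(1+\cos\frac{x-1/2}\varepsilon\Big)-1\quad\text{for }|x-\tfrac12|\le\pi\varepsilon,\qquad u(x)=-1\quad\text{otherwise}.$$

Its chemical potential is the constant $w=(1-1/\pi)/\varepsilon$, and $\lambda=-1/(\pi\varepsilon)$ on the contact set. There are two jump points, so $\mathcal J=2/(\pi\varepsilon)^2$. With $u^0=u$, Theorem 13 gives, for every fixed step,

$$\|(u_c^n-u)'\|\sim\frac{\sqrt{2\kappa}}\pi\,\varepsilon^{-5/4}c^{3/4}.$$

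For the value $\varepsilon=0.1$ used in [3], this is about $2.50\,c^{3/4}$. Since $u$ is compatible, the exponent in Theorem 6 is optimal.

It is also optimal in continuous time. The energy inequality bounds $\nabla(w_c+u_c/\varepsilon)$ in $L^2((0,T)\times\Omega)$ for small $c$. Proposition 10 and Fatou's lemma then give

$$\liminf_{c\to0}c^{-3/2}\int_0^T\|(u_c(t)-u)'\|^2\,dt\ge\frac{2\kappa T}{\pi^2\varepsilon^{5/2}}.$$

## 9. Other available estimates

For the time-discrete Cahn-Hilliard problem, Kahle [11] estimates the violation of the constraint $|u|\le1$ in the supremum norm. That quantity is the distance from the interval $[-1,1]$, whereas we estimate the distance from the exact solution. Gwiazda, Skrzeczkowski and Trussardi [8] prove the order $1/2$ for the Yosida approximation of a nonlocal Cahn-Hilliard equation.

For second order obstacle problems, first order convergence in the supremum norm is a classical consequence of the maximum principle; see, for example, [12]. The truncation in Lemma 12 adapts that idea. Howison, Reisinger and Witte [10] use matched asymptotics to describe the penalty layer of width $\sqrt c$ at the exercise boundary of an American option. Such a layer suggests the exponent $3/4$ when the free boundary is smooth. The principle that a smoother multiplier gives a better rate is also familiar from source conditions in regularization theory.

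The contributions here are the exact constant without assumptions on the free boundary, its optimality in the class $\mathcal B_c$, and the bound that is uniform in the time step for a fourth order flow.

## 10. Conclusions

We have identified the best possible $H^1$ convergence statement for the regularized implicit scheme of [3]. At each fixed step with a nonzero multiplier, the error has exact order $c^{3/4}$, with the constant (2). No penalty in $\mathcal B_c$ is asymptotically better. For compatible data, the same order holds in the space-time energy norm, uniformly in the time step and, on uniform meshes, in the mesh size.

Our constants depend on $\varepsilon$. We have not shown that the limit (2) or the first order bound of Lemma 12 is uniform as $\tau\to0$. The lower bound does not cover augmented Lagrangian methods, whose penalty depends on position through an estimate of the multiplier.
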